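# Conjugacy to Partial Rankings Forces a Riffle Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical riffle independent models assemble a ranking from independent choices, and these choices stay independent when a partial ranking is observed. This conjugacy is what makes exact inference in such models fast. Huang, Kapoor, and Guestrin determined which observations the models can absorb in this way. We answer the opposite question: which *models* can absorb partial rankings?

We allow any rule that computes a ranking from finitely many independent random sources and gives every ranking positive probability. We characterize the rules that are conjugate to partial rankings. Each of them riffles the items together along a unique hierarchy, up to one explicit local freedom that cannot be removed. It follows that at most $n-1$ sources can influence a ranking of $n$ items, and that the models attaining this bound are exactly the fully decomposed hierarchical riffle independent models. The probability tables of a conjugate rule have at least $\binom n2$ free entries, with equality only for repeated insertion. No rule that uses two or more sources is conjugate to incomplete rankings. Finally, the hierarchy still appears when independence holds only approximately, with a tolerance that does not depend on $n$.

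## 1. Conjugate Models for Ranking Data: What Are the Options?

A distribution over the $n!$ rankings of $n$ items is usually too large to write down, so most models describe a procedure for generating a ranking from simpler random choices. One may draw a utility for each item and sort, select the items from best to worst, insert them one at a time into a growing list, or run a sorting algorithm with noisy comparisons. In each case the ranking is a function of several independent random *sources*, and it is enough to store one distribution per source.

Observations threaten this economy. A voter who approves of some candidates, or a customer who rates products, reveals only a *partial ranking*. Independent causes generally become dependent once a common effect has been observed, a phenomenon known as *explaining away* (Pearl, 1988). The posterior can then no longer be stored source by source.

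Huang, Kapoor, and Guestrin (2012) found that one family of models escapes this problem. A *hierarchical riffle independent* model ranks groups of items separately and merges the results along a tree. Given any partial ranking, the merges remain independent, and each is updated by zeroing entries of its table and normalizing. They also showed that partial rankings are the only subset observations with this property for every tree, and concluded that riffled independence is a natural representation for partially ranked data.

Their results take the family of models as given. They leave open whether some unrelated way of generating rankings would do equally well, perhaps with more and smaller factors, or with support for pairwise comparisons too. In this paper we start from the inference requirement and derive the model. We assume no tree, no grouping of items, and no algebraic structure.

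Our contributions are the following.

- We characterize all ways of generating rankings, with full support, from independent sources that remain independent given partial rankings. Each conceals a unique hierarchy over the items and merges along it (Theorem 9).

- We show that at most $n-1$ sources can be active, and that having $n-1$ forces riffled independence exactly (Theorem 18). We prove a sharp storage lower bound, which singles out the repeated insertion model (Theorem 19).

- We prove that the difficulty of riffle independent models with incomplete rankings is shared by every model with more than one active source (Theorem 20).

- We show that the hierarchy is robust to small violations of independence (Theorem 17), and that a binary hierarchy is determined by the ranking distribution unless one of its merges is of Mallows type (Theorem 21).

## 2. Partial Rankings and Hierarchies

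Let $\Omega$ be a set of $n\ge2$ items. We write a ranking as a word listing the items from best to worst, and $S_\Omega$ denotes the set of rankings. The *relative ranking* $\phi_A(\sigma)$ of $A\subset\Omega$ is obtained from $\sigma$ by deleting the items outside $A$. An *observation* is a nonempty subset of $S_\Omega$.

**Definition 1** (Partial ranking). Given an ordered partition of $\Omega$ into *blocks* $\Omega_1,\dots,\Omega_r$, the *partial ranking* $\Omega_1|\dots|\Omega_r$ is the set of rankings that list $\Omega_1$ first, then $\Omega_2$, and so on. A partial ranking with two blocks is an *approval observation*.

A partial ranking with $r$ blocks is the intersection of $r-1$ approval observations, one for each bar.

**Definition 2** (Hierarchy and interleavings). A *hierarchy* $T$ is a rooted tree whose leaves are the items and whose internal nodes have at least two children. We identify a node with the set of items below it, and write $a\wedge b$ for the lowest node containing $a$ and $b$. For an internal node $v$, the *interleaving* $\tau_v(\sigma)$ is the word obtained from $\phi_v(\sigma)$ by replacing each item with the child of $v$ that contains it. The number of possible interleavings at $v$ is a multinomial coefficient, denoted $M_v$.

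**Example 3.** *Let $\Omega$ consist of two fruits, $A=\{a,b\}$ (apricots and bananas), and two vegetables, $B=\{c,d\}$ (carrots and daikon). Let the root have children $A$ and $B$. The ranking $bcda$ has interleaving $ABBA$ at the root, $ba$ at $A$, and $cd$ at $B$.*

Merging from the leaves upward shows that $\sigma\mapsto(\tau_v(\sigma))_v$ is a bijection from rankings to tuples of interleavings. We call its inverse the *riffle code* of $T$.

A distribution *factors along* $T$ if the interleavings are mutually independent. The hierarchical riffle independent models of Huang and Guestrin (2012) are the case in which each internal node either has two children or has only single items as children. If each internal node has two children, one of them a single item, then the riffle code inserts the items one at a time. This is the code of the *repeated insertion model* (Doignon, Pekeč, & Regenwetter, 2004).

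## 3. Conjugate Generators

We now describe the class of models over which our results range.

**Definition 4** (Generators, boxes and conjugacy). A *generator* is any surjection
$$F:\mathcal X_1\times\dots\times\mathcal X_k\to S_\Omega,$$
where the $\mathcal X_i$ are finite sets. Its coordinates are called *sources*, and a source is *active* if $F$ depends on it. For an observation $\mathcal O$, let $B(\mathcal O)=F^{-1}(\mathcal O)$, and let the *side* $B_i(\mathcal O)$ be the projection of $B(\mathcal O)$ to $\mathcal X_i$. We call $\mathcal O$ a *box* if
$$B(\mathcal O)=B_1(\mathcal O)\times\dots\times B_k(\mathcal O).$$
The generator is *conjugate* if every partial ranking is a box.

A nonempty intersection of boxes is a box. To condition independent sources on a box, one restricts each source to its side and normalizes. The next proposition shows that independence can survive in no other way, and that nothing is lost by taking the sources to be finite.

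**Proposition 5.** *Let $X_1,\dots,X_k$ be independent random variables with values in arbitrary measurable spaces. Let $\sigma$ be a measurable function of them that takes each value in $S_\Omega$ with positive probability.*

I. *The $X_i$ are mutually independent given $\sigma\in\mathcal O$ if and only if this event agrees with a product set up to a null set.*

II. *Suppose this holds for a family of observations, and that every full ranking is an intersection of members of the family. Then there are finite-valued functions $X_i'$ of $X_i$, each value having positive probability, and a generator $F$ such that $\sigma=F(X')$ almost surely and every member of the family is a box.*

*Proof.* See the Appendix. □

Conjugacy is a property of $F$ alone. It says that the likelihood of a partial ranking is a product of single-variable indicators. It is therefore also the condition under which partial rankings can be entered as ordinary per-variable evidence in a graphical model over *dependent* sources, provided that every joint value of the sources encodes a ranking.

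**Example 6.**

- *The riffle code of a hierarchical riffle independent model is conjugate (Huang et al., 2012, Theorem 19).*

- *Consider stagewise selection on $\{a,b,c\}$ (Fligner & Verducci, 1988). The first source names the winner, and the second says whether to keep or flip the alphabetical order of the other two items. Every top-$k$ observation is a box. The approval observation $a,c\,|\,b$ is not, since its preimage is $\{(a,\mathrm{flip}),(c,\mathrm{keep})\}$. So top-$k$ data alone would not lead to our conclusions.*

- *Independent Gaussian utilities are not conjugate, since a full ranking already makes them dependent.*

## 4. The Exchange Rule

A riffle shuffle can be altered by exchanging neighboring cards that came from different piles. We turn this into a condition that makes sense for any generator.

A *labeled hierarchy* $(T,\lambda)$ assigns a source $\lambda(v)$ to each internal node $v$. One source may label several nodes. The labeled hierarchy is *reduced* if no internal node has the same label as its parent.

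**Definition 7** (Exchange rule). Let $\sigma=u\,a\,w\,b\,u'$, where $a,b$ are items and $u,w,u'$ are possibly empty words. Suppose that no item of $w$ lies in $v=a\wedge b$. An *exchange of $a$ and $b$ at $v$* is a step
$$u\,a\,w\,b\,u'\ \longrightarrow\ u\,b\,w'\,a\,u',\qquad w'\text{ a rearrangement of }w.\tag{4.1}$$
It is *exact* if $w'=w$. A generator *obeys the exchange rule* for $(T,\lambda)$ if, whenever $F(x)$ has this form, some exchange of $a$ and $b$ can be carried out by changing only the source $\lambda(v)$.

An exact exchange at $v$ changes $\tau_v$ and no other interleaving. Indeed, a strict ancestor of $v$ gives $a$ and $b$ the same letter. A node disjoint from $v$ contains neither of them. A strict descendant of $v$ contains at most one of them and no item of $w$. Every riffle code therefore obeys the exchange rule with exact exchanges.

The rule allows one further freedom: the items that are jumped over may be rearranged. This freedom does occur.

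**Example 8** (A twisted riffle code). *Let the root have children $\{a,b\}$, $c$ and $d$. Source 1 chooses one of the twelve arrangements of $*,*,c,d$, and source 2 chooses $ab$ or $ba$. The generator fills in the stars in the chosen order, with two exceptions:*
$$F(*cd*,\,ba)=bdca,\qquad F(*dc*,\,ba)=bcda.$$
*This map is a bijection. Changing source 2 exchanges $a$ and $b$ as in (4.1), and changing source 1 reaches every ranking with the given order of $a,b$. So $F$ obeys the exchange rule, and Theorem 9 below shows that it is conjugate. Yet the interleaving at the root is not a function of source 1.*

*The resulting family of distributions has dimension $11+1=12$. A riffle independent split of four items into two sets allows at most $8$ parameters. Hence a generic member of this conjugate family has no such split.*

## 5. A Characterization of Conjugate Generators

We can now state our main result.

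**Theorem 9.** *For any generator $F$, the following are equivalent.*

I. *Every approval observation is a box.*

II. *$F$ is conjugate.*

III. *Every full ranking is a box, and $F$ obeys the exchange rule for some labeled hierarchy.*

*When these hold, there is exactly one reduced labeled hierarchy for which $F$ obeys the exchange rule.*

The first condition in III is automatic when $F$ is a bijection. Thus a code for permutations is conjugate if and only if it obeys the exchange rule.

Statements I and II are equivalent because boxes are closed under intersection. The rest of the proof has three steps. We first extract the hierarchy from partial rankings with very few ties. We then extend this local information to exchanges over any distance. Finally we prove the converse.

### 5.1 Finding the Hierarchy

Assume that $F$ is conjugate. Join two rankings by an *edge* if they differ by a swap of two adjacent items. An edge is itself a partial ranking. A partial ranking with $n-2$ blocks is either a *square* (two tied pairs) or a *hexagon* (one tied triple). In both cycles, opposite edges swap the same pair of items.

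Write $\sigma\sim_i\sigma'$ if $B_j(\sigma)=B_j(\sigma')$ for all $j\ne i$. Distinct rankings have disjoint nonempty preimages, so
$$\sigma\sim_i\sigma'\ \text{ and }\ \sigma\sim_j\sigma'\ \text{ with }i\ne j\quad\Longrightarrow\quad\sigma=\sigma'.\tag{5.1}$$

**Lemma 10.** *For each edge $\{\sigma,\sigma'\}$ there is a unique source $i$, called its color, such that $\sigma\sim_i\sigma'$. The sides $B_i(\sigma)$ and $B_i(\sigma')$ are disjoint.*

*Proof.* The product sets $B(\sigma)$ and $B(\sigma')$ are disjoint, so their sides are disjoint at some source $i$. Let $j\neq i$, take $x\in B(\sigma)$, and replace $x_j$ by any element of $B_j(\sigma')$. The new point lies in $B(\sigma)\cup B(\sigma')$ because the edge is a box. Its $i$th coordinate places it in $B(\sigma)$. Hence $B_j(\sigma')\subset B_j(\sigma)$, and equality follows by symmetry. Uniqueness is (5.1). □

In particular, no color occurs exactly once on a cycle.

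**Lemma 11.** *Opposite edges of a square or hexagon have the same color, and a hexagon has at most two colors. Suppose that, in the hexagon with tied items $a,b,z$, the swaps of $a,z$ and of $b,z$ have the same color, and the swaps of $a,b$ have color $j$. Then*
$$u\,azb\,u'\ \sim_j\ u\,bza\,u'.\tag{5.2}$$

*Proof.* A square with more than one color has two colors, each occurring twice. The cyclic pattern $i,i,j,j$ contradicts (5.1) at a pair of opposite corners. So the colors alternate.

All claims are clear for a hexagon $H$ with one color. Otherwise let $j$ be a least frequent color on $H$. It occurs $t\in\{2,3\}$ times, and deleting its edges leaves $t$ paths. The $j$th side is constant along each path. Any two of the paths are joined by an edge of color $j$, so these $t$ sides are pairwise disjoint.

Put $R(\cdot)=\prod_{l\ne j}B_l(\cdot)$. Fix $x_j$ in the side belonging to one path. Since $H$ is a box, we see that the nonempty sets $R(\sigma)$, for $\sigma$ on that path, partition $R(H)$. Also, the two ends of an edge of color $j$ have the same set $R(\sigma)$.

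No path is a single vertex. Such a vertex would have $R(\sigma)=R(H)$. This equality would pass to a vertex of each other path and force that path to be a single vertex too, leaving only $t<6$ vertices.

If $t=3$, each path therefore has two vertices. Going once around $H$ replaces $R(\sigma)$ by its complement in $R(H)$ three times, which is impossible. So $t=2$.

The two paths have the same end sets, say $R_1$ and $R_3$. If one path had two vertices, then $R_1\cup R_3=R(H)$, and the other would also have two vertices. Hence both have three, and both middle vertices have the set $R_2=R(H)\setminus(R_1\cup R_3)$. The middle vertices are thus related by $\sim_j$. Moreover, both paths have the same two colors $i,i'$, where $R_1,R_2$ differ at source $i$ and $R_2,R_3$ differ at source $i'$.

Suppose $i\ne i'$. Take a point of $R_1$ and replace its $i'$th coordinate by one from $R_3$. The result lies in the product set $R(H)$. Its $i'$th coordinate excludes $R_1$, and its $i$th coordinate excludes $R_2$ and $R_3$, a contradiction.

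The cyclic pattern is therefore $i,i,j,i,i,j$. If the edges of color $j$ swap $a$ and $b$, the middle vertices are the two rankings in (5.2). □

It follows that *the color of an edge depends only on the pair of items swapped*. To see this, treat the tied pair $\{a,b\}$ as one token. The edges that swap $a,b$ correspond to orderings of $n-1$ tokens. Transposing two adjacent tokens takes us to the opposite edge of a square or hexagon, and such transpositions connect all orderings. Write $\chi(a,b)$ for the common color.

**Lemma 12.** *There are no four items with*
$$\chi(a,b)=\chi(b,c)=\chi(c,d)\ \ne\ \chi(a,c)=\chi(a,d)=\chi(b,d).\tag{5.3}$$

*Proof.* Call the left color $i$ and the right color $j$. Place the four items in consecutive positions and hold all other items fixed. By Lemma 10 and (5.2),
$$cbda\sim_i cadb\sim_i dacb,\qquad cbda\sim_j cbad\sim_j abcd\sim_j adcb\sim_j dacb.$$
This contradicts (5.1). □

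The two patterns that we have excluded are the obstructions in a known representation theorem.

**Theorem 13** (Böcker & Dress, 1998; see also Gurvich, 2009). *Let $\chi$ color the unordered pairs of a finite set. Suppose that no triangle has three colors and no four elements satisfy (5.3). Then there is a unique reduced labeled hierarchy $(T,\lambda)$ with $\chi(a,b)=\lambda(a\wedge b)$ for all $a\ne b$.*

Applying this to our coloring gives what we call *the hierarchy of $F$*. Its labels are exactly the active sources. A source that colors an edge is active by Lemma 10. A source that colors no edge has the same side for all rankings, so $F$ does not depend on it.

### 5.2 From Adjacent Swaps to Exchanges

**Proposition 14.** *A conjugate generator obeys the exchange rule for its hierarchy.*

*Proof.* Let $F(x)=u\,a\,w\,b\,u'$, where $w$ avoids $v=a\wedge b$, and put $i=\lambda(v)$. We use induction on the length of $w$, simultaneously for all $x,a,b$. The case of empty $w$ is Lemma 10. Below we suppress $u$ and $u'$, which never change. Note that $a\wedge z=b\wedge z$ for every item $z$ of $w$.

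*Case 1: some item $z$ of $w$ has $\lambda(a\wedge z)=i$.* Let $p=a\wedge z$, let $C$ be the child of $p$ containing $v$, and let $e$ be the last item of $w$ in $p\setminus C$. Every item of $p$ after $e$, up to and including $b$, lies in $C$. Exchange $e$ with each of these items in turn. These are exchanges at $p$ across words shorter than $w$, so by induction they can be made using source $i$ alone. We arrive at
$$a\,w_1\,b\,w_2\,e,$$
where $w_1w_2$ is a rearrangement of $w$ with $e$ deleted, and $w_2$ avoids $p$. By induction again, we exchange $a,b$ at $v$ and then $a,e$ at $p$:
$$a\,w_1\,b\,w_2\,e\ \longrightarrow\ b\,w_1'\,a\,w_2\,e\ \longrightarrow\ b\,w_1'\,e\,w_2'\,a.$$
Only source $i$ has changed, and the result has the required form.

*Case 2: no item $z$ of $w$ has $\lambda(a\wedge z)=i$.* Let $W$ be the set of items of $w$, and let $G$ be the partial ranking that ties $\{a,b\}\cup W$. Split $G$ into $G_+$, where $a$ precedes $b$, and $G_-$, where $b$ precedes $a$.

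Swapping $a$ or $b$ with an adjacent item of $W$ does not alter the $i$th side. So for $\sigma\in G$, the side $B_i(\sigma)$ depends only on the order of $a,b$ and the order of $W$. Consequently
$$B_i(G_+)=B_i(a|b|W)=B_i(a|W|b),\qquad B_i(G_-)=B_i(b|a|W).\tag{5.4}$$
The boxes $a|b|W$ and $b|a|W$ are disjoint. Their members are matched by edges of color $i$, so their sides agree at all other sources. Hence $B_i(G_+)$ and $B_i(G_-)$ are disjoint.

Obtain $x'$ from $x$ by replacing $x_i$ with an element of $B_i(G_-)$. Since $G$ is a box, $F(x')\in G$, and by disjointness $F(x')\in G_-$. We claim that $F(x')\in b|W|a$, which finishes the proof.

If not, fewer than $|W|$ items separate $b$ from $a$ in $F(x')$. By induction we can exchange them using source $i$. This gives a point $x''$, agreeing with $x$ outside source $i$, such that $F(x'')$ lies in $G_+$ but not in $a|W|b$. However, $x''_i\in B_i(a|W|b)$ by (5.4), and $x\in B(a|W|b)$. Since $a|W|b$ is a box, it contains $F(x'')$, a contradiction. □

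### 5.3 The Converse

For the converse we must cope with exchanges that rearrange the intervening items in ways we do not control.

Fix a hierarchy and a partial ranking $G$. Call a set $Z\subset G$ *closed at $v$* if the following holds: for every $\sigma\in Z$ and every pair $a,b$ that lies in one block of $G$ and can be exchanged at $v$ in $\sigma$, the set $Z$ contains the result of at least one exchange of that pair.

**Lemma 15** (Meeting lemma). *Let $Z_1,Z_2\subset G$ be nonempty. If at each internal node at least one of them is closed, then $Z_1\cap Z_2\neq\emptyset$.*

*Proof.* We use induction on $|G|$. The case $|G|=1$ is trivial. Otherwise choose a block $K$ with at least two items, and call the first item of $K$ in a ranking its *leader*. We first find $\sigma_1\in Z_1$ and $\sigma_2\in Z_2$ with the same leader.

Start from any $\sigma_1,\sigma_2$. Both leaders lie in the root. Suppose that both lie in an internal node $v$, and assume by symmetry that $Z_1$ is closed at $v$. Let $C$ be the child of $v$ containing the leader of $\sigma_2$, and let $b$ be the first item of $K\cap C$ in $\sigma_1$.

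If $b$ is not the leader of $\sigma_1$, let $a$ be the nearest item of $K\cap v$ before it. This item exists because the leader lies in $v$. Since $a\notin C$, we can exchange $a$ and $b$ at $v$ and stay in $Z_1$. This moves $b$ to the position of $a$ and leaves all earlier positions unchanged. Repeating the step makes $b$ the leader. Both leaders now lie in $C$, and by descending the tree we reach a common leader $e$.

Let $G'$ be obtained from $G$ by splitting $K$ into $e\,|\,K\setminus\{e\}$. The sets $Z_1\cap G'$ and $Z_2\cap G'$ are nonempty. Relative to $G'$, each is closed at every node where it was closed before. They meet by induction. □

*Proof. (of Theorem 9)* Proposition 14 shows that II implies III.

Assume III. Let $G$ be a partial ranking, let $x,y\in B(G)$, and fix a source $i$. Define
$$Z_1=G\cap\{F(x'):x'_j=x_j\text{ for all }j\ne i\},\qquad Z_2=G\cap\{F(y'):y'_i=y_i\}.$$
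By the exchange rule, $Z_1$ is closed at the nodes labeled $i$, and $Z_2$ is closed at all other nodes. Lemma 15 gives $x',y'$ as above with $F(x')=F(y')=\sigma\in G$. Since $\sigma$ is a box, $B(\sigma)$ contains the point obtained from $x$ by replacing $x_i$ with $y_i$. Thus $B(G)$ is closed under copying a coordinate from one member to another, so it is a product set. This proves II.

For uniqueness, suppose that $F$ obeys the exchange rule for $(T,\lambda)$. Applying the rule to adjacent items shows that $\lambda(a\wedge b)=\chi(a,b)$. Theorem 13 leaves only one reduced possibility. □

The meeting lemma also shows that each source has full control over the interleavings at its own nodes.

**Corollary 16.** *Let $F$ be conjugate and fix a source $i$. Whatever the values of the other sources, source $i$ can be set so as to produce any prescribed interleavings at all nodes labeled $i$. In particular,*
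$$|\mathcal X_i|\ \ge\prod_{v:\,\lambda(v)=i}M_v.$$

*Proof.* Apply Lemma 15 with $G=S_\Omega$. Let $Z_1$ be the set of rankings obtained by varying source $i$, and let $Z_2$ be the set of rankings with the prescribed interleavings. The first is closed at the nodes labeled $i$. Exact exchanges show that the second is closed at all other nodes. □

### 5.4 Going Beyond Exact Independence

One might suspect that the hierarchy is an artifact of demanding exact independence. However, Section 5.1 examined only partial rankings with at least $n-3$ blocks. We call these *local*, and each contains at most 24 rankings. This locality gives a robust statement whose tolerance depends on neither the number of items nor the number of sources.

**Theorem 17.** *For every $\Lambda\ge1$ and $0<\delta<1/2$ there is an $\varepsilon>0$ such that the following holds for all $n$ and $k$. Let $F$ be a generator, and let $\sigma=F(X)$ have a distribution $h$ with $h(\sigma)\le\Lambda h(\sigma')$ on every edge. Suppose that, given any local partial ranking, the law of $X$ is within total variation distance $\varepsilon$ of a product law.*

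*Then there is a labeled hierarchy $(T,\lambda)$ such that, for every edge $\{\sigma,\sigma'\}$ swapping items $a$ and $b$:*

- *the laws of source $\lambda(a\wedge b)$ given $\sigma$ and given $\sigma'$ are at distance at least $1-\delta$;*
- *the joint laws of all other sources given $\sigma$ and given $\sigma'$ are at distance at most $\delta$.*

*Proof.* See the Appendix. □

In words, the order of two adjacent items is decided almost entirely by the source at their lowest common node. The theorem recovers the hierarchy. It does not assert that $h$ is globally close to a riffle independent distribution.

## 6. Consequences for Model Design

We now use the characterization to determine how finely a conjugate model can be factored, how small it can be, and whether it can handle incomplete rankings.

### 6.1 Recovering Riffled Independence Exactly

The twist in Example 8 used a node with three children. When the sources label distinct nodes, binary merges leave no room for it.

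**Theorem 18.** *Let $F$ be a conjugate generator with hierarchy $(T,\lambda)$.*

I. *Suppose that distinct internal nodes have distinct labels. Then each $\phi_v(F(x))$ is a function of the sources labeling nodes contained in $v$. If $v$ has two children, or has only single items as children, then $\tau_v(F(x))$ is a function of $x_{\lambda(v)}$ alone.*

II. *$F$ has at most $n-1$ active sources. If it has exactly $n-1$, then $T$ is binary and each interleaving is a function of its own source. Every distribution generated by $F$ from independent sources is then hierarchical riffle independent with respect to $T$.*

*Proof.* (I) Let $I$ be the set of labels of nodes contained in $v$. Two rankings with the same $\phi_v$ are joined by a path that never swaps two items of $v$. Such a path has no color in $I$. So $\prod_{i\in I}B_i(\sigma)$ depends only on $\pi=\phi_v(\sigma)$, and we call it $D(\pi)$.

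For $\pi\ne\pi'$, append the same ordering of $\Omega\setminus v$ to both. The resulting rankings are joined by a path with all colors in $I$, so their sides outside $I$ agree. Hence $D(\pi)$ and $D(\pi')$ are disjoint, and the sources in $I$ determine $\phi_v$. If all children of $v$ are single items, then $\tau_v=\phi_v$ and we are done.

Now let $v$ have two children $A,A'$, and put $i=\lambda(v)$. Rankings of $v$ with the same $\phi_A$ and $\phi_{A'}$ are joined by swaps of color $i$. Their sets $D(\pi)$ therefore differ only at source $i$, where they are pairwise disjoint. So there is a function $g$, defined on the triples that occur, with
$$\tau_v(F(x))=g\bigl(x_i,\ \phi_A(F(x)),\ \phi_{A'}(F(x))\bigr).$$

Take two items that are adjacent in $\phi_A(F(x))$, and exchange them using the exchange rule. The source that changes labels a node contained in $A$. So $x_i$ is unchanged, and by the first claim so is $\phi_{A'}$. The interleaving $\tau_v$ is also unchanged, because all items of $v$ between the exchanged pair belong to $A'$. Thus $g$ and its domain are invariant under adjacent transpositions of the second argument. By symmetry the same holds for the third, so $g$ depends only on $x_i$.

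(II) The active sources are the labels. A hierarchy has at most $n-1$ internal nodes, with equality only if it is binary. If there are $n-1$ labels, then they are distinct and part I applies. □

Together with the conjugacy of riffle codes, this gives a definition of the model that mentions neither trees nor shuffles. *A strictly positive distribution factors along a binary hierarchy if and only if it can be generated from $n-1$ independent active sources that remain independent given every approval observation.*

### 6.2 The Storage Cost of Conjugacy

The probability tables of the sources have $\sum_i(|\mathcal X_i|-1)$ free entries. Without conjugacy, $\lceil\log_2n!\rceil$ binary sources suffice to reach every ranking. Conjugacy has a higher price, which we can determine exactly.

**Theorem 19.** *Every conjugate generator satisfies*
$$\sum_i(|\mathcal X_i|-1)\ \ge\ \binom n2.$$
*Equality holds if and only if the generator is a repeated insertion code, after renaming sources and values and discarding sources with one value.*

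*Moreover, suppose that every source has at most $N$ values. If an internal node has $m$ items and its largest child has $m-s$, then $\max\{2^s,(m/s)^s\}\le N$.*

*Proof.* Let $P_v$ be the number of pairs with $a\wedge b=v$, so that $\sum_vP_v=\binom n2$. Order the children of $v$. The number of inversions of an interleaving takes every value from $0$ to $P_v$, so $M_v-1\ge P_v$.

If $v$ has at least three children, two interleavings have exactly one inversion. If it has two children of size at least two, two interleavings have exactly two inversions. In both cases the inequality is strict. In the remaining case $v$ has two children, one of them a single item, and equality holds.

By Corollary 16,
$$\sum_i(|\mathcal X_i|-1)\ \ge\ \sum_i\Bigl(\prod_{\lambda(v)=i}M_v-1\Bigr)\ \ge\ \sum_v(M_v-1)\ \ge\ \binom n2.$$
Since $M_v\ge2$, the middle inequality is strict if any source labels two nodes. Equality throughout therefore forces an insertion hierarchy with distinct labels, $|\mathcal X_{\lambda(v)}|=M_v$, and one value for each inactive source. By Theorem 18, each $\tau_v$ is then a bijective function of $x_{\lambda(v)}$. Conversely, a repeated insertion code has $1+2+\dots+(n-1)$ free entries.

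For the last claim, $N\ge M_v\ge\binom ms\ge(m/s)^s$. Also, build an interleaving by starting from the largest child and merging in the others one at a time. A child of size $t$ multiplies the number of choices by at least $\binom{2t}t\ge2^t$, so $M_v\ge2^s$. □

If $N\le n^c$, then $s\le c\log_2n$ at every node. At nodes with at least $n^\gamma$ items, for fixed $c,\gamma>0$, we get $s\le c/\gamma+o(1)$. Huang and Guestrin (2012) proposed *thin* models, which split off a bounded number of items at a time, as one way of achieving polynomial storage. Every conjugate generator with polynomial tables has this shape at its large nodes.

### 6.3 An Impossibility Result for Incomplete Rankings

An *incomplete ranking of length $m$* is an observation that specifies the relative order of $m$ items and nothing else. Huang et al. (2012, Section 9.1) point out that riffle independent models do not decompose such observations, and ask how to condition on them. Changing the representation cannot restore source-by-source updates.

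**Theorem 20.** *Fix $m$ with $2\le m\le n-2$. If every incomplete ranking of length $m$ is a box for a generator $F$, then $F$ has only one active source. That source has at least $n!$ values.*

*Proof.* In a partial ranking with at least $n-2$ blocks, any two items from different blocks extend to $m$ items from different blocks. The partial ranking is therefore an intersection of incomplete rankings of length $m$, and so it is a box. These are the only boxes used in Lemmas 10 and 11. Hence the coloring $\chi$ is defined and no triangle has three colors.

Suppose that $\chi$ is not constant. Then some triangle has $\chi(a,z)=\chi(b,z)=i$ and $\chi(a,b)=j\neq i$. Intersect a hexagon on these three items with an incomplete ranking that places $a$ before $z$ and places $m-2$ of the untied items as the hexagon does. Suppressing the untied items, we find that $\{abz,\,baz,\,azb\}$ is a box.

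The ranking $bza$ has the same $j$th side as $baz$, since the edge between them has color $i$. By (5.2), its other sides are those of $azb$. So the box must contain $bza$, a contradiction. Hence there is only one color, and only one active source. □

The theorem does not assume conjugacy to partial rankings. With $m=2$, it says that pairwise comparisons cause explaining away in every full-support model with at least two active sources and at least four items.

### 6.4 Identifying the Hierarchy from the Distribution

A conjugate generator determines its hierarchy, but data reveal only the distribution of the ranking. A Mallows distribution, for example, factors along every hierarchy whose nodes are intervals of its central ranking. For binary hierarchies, merges of this kind are the only source of ambiguity.

Say that a distribution over interleavings of $A$ and $B$ is of *Mallows type* if it is proportional to $q^{\mathrm{inv}(\tau)}$ for some $q>0$. Here $\mathrm{inv}(\tau)$ counts the pairs of letters in which $B$ precedes $A$.

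**Theorem 21.** *Let $h$ be strictly positive and factor along a binary hierarchy $T$. If no node of $T$ with at least three items has an interleaving distribution of Mallows type, then $h$ factors along no other binary hierarchy.*

*Proof.* See the Appendix. □

## 7. Related Work

Our results draw on two lines of research, one on inference with rankings and one on product structures in combinatorics.

### 7.1 Inference in Ranking Models

Riffled independence is due to Huang and Guestrin (2009, 2012), who also consider merges of more than two sets. The closest work to ours is that of Huang et al. (2012). In our language, their Theorems 19 and 21 say that an observation is a box for all of their riffle codes exactly when it is a partial ranking. Theorem 9 supplies the other direction of this correspondence by letting the generator vary. Its sufficiency part also recovers their Theorem 19.

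Other work likewise fixes a model and studies the observations it can handle. Fligner and Verducci (1986) and Lebanon and Mao (2008) treat partial rankings under Mallows models. Lu and Boutilier (2011) prove hardness for general pairwise evidence under Mallows models, and Kenig et al. (2018) give algorithms for partial orders under repeated insertion models. Meek and Meilă (2014) study hierarchies in which every merge is of Mallows type, including identifiability within that family, and Wagner (2023) extends these models to partial rankings.

Pérez (2026) builds Bayesian networks on variables that record the rank of an item within a reference set. He shows that the bijective encodings of this form are the insertion codes. Theorem 19 singles out the same codes among all conjugate generators, without assuming any form for the variables. We know of no earlier result that derives the structure of a ranking model from conjugacy to partial rankings. The characterization of the Dirichlet prior by independence assumptions (Geiger & Heckerman, 1997) is a precedent in spirit.

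### 7.2 Product Structures and Colored Graphs

The argument that opposite edges of a square share a color is standard in the theory of Cartesian graph products (Sabidussi, 1960). Colorings with no three-colored triangle go back to Gallai (1967). We use Theorem 13 as a black box. Böcker and Dress (1998) proved it in the language of symbolic ultrametrics, and Gurvich obtained the same correspondence in his work on positional games (see Gurvich, 2009). Partitions of a product set into boxes also appear in that work, and the descent in Lemma 15 resembles play in such a game. The colored objects there are pairs of outcomes. Here they are pairs of items, and the work lies in showing that a coloring of these $\binom n2$ pairs exists and governs all $n!$ outcomes.

## 8. Future Directions

Conjugacy is one route to efficient inference, and our theorems do not exclude others. Two relaxations are natural.

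### 8.1 Encodings with Constraints

We have required that every ranking can occur and that every joint value of the sources encodes a ranking. Choi, Van den Broeck, and Darwiche (2015) instead use variables subject to logical constraints, which they compile into a circuit. Must a polynomial-size circuit that accepts partial rankings as per-variable evidence contain riffle hierarchies, possibly different ones in different contexts?

### 8.2 Small Mixtures

One could allow the posterior to be a mixture of at most $r$ product laws. Theorem 9 settles the case $r=1$. For fixed $r>1$ and large $n$, we do not know whether most of the items must still be organized in a hierarchy.

## 9. Conclusion

Riffled independence was introduced as a modeling assumption, and was later found to suit partial rankings. We have shown that the implication also runs the other way. If a ranking with full support is generated from independent sources, and approval observations leave those sources independent, then the sources control merges along a hierarchy over the items. The finest such models are the binary hierarchical riffle independent models, and the smallest is repeated insertion.

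## Appendix A. Proofs

### A.1 Proof of Proposition 5

(I) Let $\mu=\bigotimes_i\mu_i$ be the law of $X$, and let $E$ be the event $\sigma\in\mathcal O$. Conditioning on a product set preserves independence. Conversely, suppose that the conditional law is the product of its marginals, and let $f_i$ be the density of the $i$th marginal with respect to $\mu_i$. Then $\mathbf 1_E/\mu(E)=\prod_if_i$ almost everywhere. So $E$ agrees with $\prod_i\{f_i>0\}$ up to a null set.

(II) Choose such a product set for each member of the family and, by intersection, for each full ranking. Their $i$th sides generate a finite partition of the $i$th space. Discard its null cells, and let $X_i'$ be the cell containing $X_i$.

Each product of cells has positive probability, and is contained in or disjoint from each chosen product set. It therefore lies in the chosen set of exactly one ranking, which we take as the value of $F$. It lies in the chosen set of $\mathcal O$ exactly when this ranking belongs to $\mathcal O$. □

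### A.2 Proof of Theorem 17

For an edge $e=\{\sigma,\sigma'\}$ and a set $I$ of sources, let $d_e(I)$ be the total variation distance between the laws of $X_I$ given $\sigma$ and given $\sigma'$.

Let $G$ be a local partial ranking. Call a coloring of its edges *exact* if it arises, as in Lemma 10, from a map onto $G$ for which every partial ranking contained in $G$ is a box. The proofs of Lemmas 11 and 12 apply to exact colorings. We first treat a bounded number of sources.

**Lemma 22.** *Fix $k$, $\Lambda$ and $\delta$. If $\varepsilon$ is small enough, then under the hypotheses of Theorem 17 every local $G$ has an exact coloring with the following property: $d_e(\{i\})\ge1-\delta$ when $i$ is the color of $e$, and $d_e(\{i\})\le\delta$ otherwise.*

*Proof.* Suppose not, and take a sequence of counterexamples with $\varepsilon\to0$. After deleting untied items and renaming the others, there are finitely many local partial rankings. So we may assume that $G$ is fixed. All probabilities below are conditional on $G$. Since $G$ has at most 24 vertices and diameter at most 6, each of its rankings has probability at least $\kappa=\Lambda^{-6}/24$.

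For $\rho\in G$, let $f_i^\rho\le1/\kappa$ be the density of the law of $X_i$ given $\sigma=\rho$, with respect to the law of $X_i$. Put $Y_i=(Y_i^\rho)_{\rho\in G}$, where $Y_i^\rho=f_i^\rho(X_i)$. These vectors lie in a fixed compact cube. Pass to a subsequence along which the law of $(Y_1,\dots,Y_k,\sigma)$ converges weakly. The limit has three properties.

1. *The $Y_i$ are independent given any partial ranking contained in $G$.* The conditioning events have probability at least $\kappa$, and weak limits of product laws on a compact product space are product laws.

2. *Each $d_e(\{i\})$ converges to the corresponding distance for $Y_i$ in the limit.* For continuous $g$, the identity $\mathbb E[g(Y_i)\mid\sigma=\rho]=\mathbb E[g(Y_i)Y_i^\rho]$ passes to the limit. So for $e=\{\rho,\rho'\}$ the distance equals $\frac12\mathbb E|Y_i^\rho-Y_i^{\rho'}|$, both along the sequence and in the limit. The same holds for any two rankings $\rho,\rho'\in G$.

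3. *The ranking $\sigma$ is almost surely a function of $Y$.* For $\rho\ne\rho'$, the two conditional laws of $X$ have disjoint supports. Each is within $(k+1)\varepsilon$ of the product of its marginals. Define the overlap of two laws as one minus their total variation distance. The overlap of two product laws is at least the product of the marginal overlaps, so this product is at most $2(k+1)\varepsilon$. By property 2, some marginal overlap is zero in the limit. The conditional laws of $Y$ are therefore mutually singular.

Proposition 5, with $G$ in place of $S_\Omega$, now gives an exact coloring for the limit. The law of $Y_i$ given a ranking is its prior restricted to the corresponding side. So the limiting distance across an edge is $1$ for its color and $0$ for every other source. By property 2, this coloring satisfies the lemma for all late terms of the sequence, a contradiction. □

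*Proof. (of Theorem 17)* Take $\varepsilon$ from Lemma 22 with 37 sources. Merging sources into groups, some possibly empty, preserves the hypotheses. Hence for any edge $e$ and any partition of the sources into at most 37 groups, exactly one group has $d_e\ge1-\delta$, and all others have $d_e\le\delta$.

Let $I$ be a minimal set with $d_e(I)\ge1-\delta$. Its complement has $d_e\le\delta$. If $I$ could be split into two nonempty parts, the resulting partition into three groups would contradict minimality. So $I$ is a single source $i(e)$, and it satisfies both inequalities in the theorem.

A local partial ranking $G$ has at most 36 edges. Give each source $i(e)$, for $e$ in $G$, a group of its own, and merge all remaining sources. Lemma 22 shows that $e\mapsto i(e)$ is an exact coloring of $G$.

By Lemma 11, opposite edges of squares and hexagons have the same value of $i(e)$. So $i(e)$ depends only on the pair of items swapped. By Lemmas 11 and 12, this coloring of pairs has no three-colored triangle and no pattern (5.3). Theorem 13 supplies the hierarchy. □

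### A.3 Proof of Theorem 21

Suppose that $h$ factors along a second binary hierarchy. Descending from the root, we find a common node $v$ that $T$ splits as $\{A,B\}$ and the other hierarchy splits differently, as $\{C,D\}$. Then $|v|\ge3$, and the distribution of $\phi_v$ is strictly positive and factors across both splits. We work with this distribution, and show that its interleaving distribution $m_{AB}$ is of Mallows type.

At most one of $A\cap C$, $A\cap D$, $B\cap C$, $B\cap D$ is empty. After renaming the parts within each split, we can choose
$$a\in A\cap C,\qquad b\in B\cap C,\qquad z\in B\cap D.$$
Mark two consecutive letters $AB$ in an interleaving, and let $\alpha$ be the factor by which $m_{AB}$ changes when they are swapped. It suffices to show that $\alpha$ is constant.

Choose any unmarked letter $B$. Realize the interleaving by a ranking with $a,b$ in the marked positions and $z$ in the chosen position. Swapping $a,b$ multiplies the probability of this ranking by $\alpha$. Since $a,b\in C$, the second factorization shows that this ratio depends only on $\phi_C$. It is unchanged if $z$ moves to any position not between $a$ and $b$. Thus unmarked letters $B$ can be moved freely, and $\alpha=\alpha_s$ depends only on the number $s$ of letters $A$ before the marked pair.

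If $A\cap D\neq\emptyset$, use one of its items in place of $z$. The same argument shows that unmarked letters $A$ can be moved freely as well, so $\alpha$ is constant.

If $A\cap D=\emptyset$, let $\beta$ be the analogous factor for a marked pair $CD$. Mark $b,z$, which both lie in $B$, and move $a$. The same argument shows that $\beta=\beta_t$ depends only on the number $t$ of letters $D$ before the marked pair. Now place $a$ directly before $z$, preceded by exactly $s$ other items of $A$ and nothing else. Swapping $a,z$ and comparing the two factorizations gives $\alpha_s=\beta_0$ for every $s$. □
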